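# AN UNCONDITIONAL CONIC DUALITY FRANK–WOLFE TYPE THEOREM VIA EXACT QUARTIC PENALIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The copositive dual of a completely positive program may have no optimal solution, and it may have the wrong value. We construct for every completely positive program an explicit dual of polynomial size which attains the primal optimal value whenever that value is finite. No constraint qualification, boundedness or uniqueness is assumed. The new dual is linear in the data and has one conic constraint, which requires copositivity of a biquadratic form instead of a quadratic one. It comes from an exact penalization theorem that turns a lexicographic inequality into a single polynomial inequality. A longer penalty gives the same result, over the cone of nonnegative quartics, for all moment problems with finitely many polynomial moment constraints on arbitrary semialgebraic sets. We also show, without a bound on the size, that every closed convex semialgebraic set is an affine preimage of a cone of nonnegative biquadratic forms.

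*Mathematics Subject Classification.* Primary: 90C46; Secondary: 90C20, 90C23, 14P10.

*Key words and phrases.* Copositive programming, dual attainability, exact penalization, moment problems.

## 1. Introduction

By the theorem of Frank and Wolfe [8], a quadratic function bounded below on a nonempty polyhedron has a minimizer there. The conic duals of quadratic programs do not inherit this property. Schachinger and Bomze [20] showed that the copositive dual of a quadratic problem over a product of simplices can fail to be attained. Using an exact penalization theorem, they proved attainability when the gradient is constant on the optimal set, in particular when the primal solution is unique. For Burer's completely positive reformulation of mixed-binary quadratic programs [5], Cifuentes, Dey and Xu [6] proved that the duality gap vanishes if the feasible region is bounded, and showed that attainability can again fail. For general completely positive programs the gap itself can be positive.

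In semidefinite programming, Ramana [18] removed both defects by an explicit extended dual of polynomial size. Such duals encode the facial reduction of Borwein and Wolkowicz [4]. Pataki [16] described them for nice cones, but nice cones are facially exposed [17], and the completely positive cone of order five is not [24]. Liu and Pataki [13] gave an exact dual for arbitrary closed convex cones. Its variables range over a recursively defined cone of reduction sequences, which is in general not closed and for which an explicit conic description must be found separately. Kostyukova and Tchemisova [12] found an explicit exact dual in the opposite situation to ours, where the primal cone is the copositive one. We know of no such construction for general completely positive programs or moment problems.

This paper provides one. Section 2 introduces the problems and recalls facial reduction in the form of a lexicographic inequality. Sections 3 and 4 contain the main results. Theorem 3.2 gives an exact dual for every completely positive program with $m$ equations and matrices of order $n$, using one biquadratic form in $(n+m)+(m+1)$ variables. Theorem 4.2 covers all polynomial moment problems on semialgebraic sets, which need not be bounded or closed, using one quartic in polynomially many variables. Section 5 shows that the cones so obtained represent all convex semialgebraic sets. For the semidefinite cone, this was conjectured by Helton and Nie [9] and disproved by Scheiderer [22].

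Our duals use forms of degree four, so they are not programs over copositive matrices, and we make no claim about solving them efficiently. Several ingredients have precedents. Exact penalties with an additional variable were introduced by Huyer and Neumaier [11], and the Łojasiewicz inequality was used for exact penalization by Warga [23]. Repeated squaring and reduction to quartics are standard in the complexity theory of real polynomial systems; see Schaefer and Štefankovič [21].

## 2. Completely positive programs and moment problems

Let $\mathcal C$ be the cone of **completely positive** $n\times n$ matrices, i.e., of finite sums of matrices $xx^\top$ with $x\in\mathbb R^n_+$. For symmetric $Y$ we write $Y[x]=x^\top Yx$. The dual cone $\mathcal C^*$ consists of the **copositive** matrices, those with $Y[x]\ge0$ on $\mathbb R^n_+$. Let $e$ be the all-ones vector and $\Delta=\{x\in\mathbb R^n_+:e^\top x=1\}$.

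Given symmetric matrices $C,A_1,\dots,A_m$ and $b\in\mathbb R^m$, put $A(y)=\sum_iy_iA_i$ and consider

$$\inf\{C\bullet X:\ A_i\bullet X=b_i\ (1\le i\le m),\ X\in\mathcal C\}, \tag{1}$$

together with its usual dual

$$\sup\{b^\top y:\ C-A(y)\in\mathcal C^*\}. \tag{2}$$

An instance where (2) is not attained is given in [20, Proposition 2.1(d)]. In the following instance the two values differ.

**Example 2.1.** Let $n=3$, $u=x_1-x_2$, $w=x_1+x_2$, and

$$C[x]=x_3^2,\qquad A_1[x]=u^2,\qquad A_2[x]=x_3^2+2uw,\qquad b=[0,1]^\top.$$

Every term $xx^\top$ of a feasible $X$ has $u=0$, so (1) has value $1$. If $C-A(y)$ is copositive, evaluation at $[1+\varepsilon,1-\varepsilon,0]^\top$ gives $-4y_1\varepsilon^2-8y_2\varepsilon\ge0$ for $|\varepsilon|\le1$. Hence $y_2=0$, and (2) has value $0$.

Problem (1) is a special case of the *moment problem*

$$\inf\Big\{\int_Sf_0\,d\nu:\ \int_Sf_i\,d\nu=b_i\ (1\le i\le m),\ \nu\ge0\Big\}, \tag{3}$$

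where $S$ is a semialgebraic set and $f_0,\dots,f_m$ are polynomials. Here $\nu$ ranges either over the finitely supported measures on $S$, or over all Borel measures on $S$ for which the $f_i$ are integrable. Everything below holds for both choices. The first choice, with $S=\mathbb R^n_+$ and quadratic forms $f_i$, gives (1).

A sequence of functions $(q_1,\dots,q_k)$ is **lexicographically nonnegative** on $S$ if, at each point of $S$, either all $q_j$ vanish or the first nonzero one is positive. Write $f=[f_1,\dots,f_m]^\top$. We call a tuple $(y^1,\dots,y^m,y)$ of vectors in $\mathbb R^m$ *admissible* if $b^\top y^j=0$ for all $j$ and

$$\big(f^\top y^1,\ \dots,\ f^\top y^m,\ f_0-f^\top y\big)\quad\text{is lexicographically nonnegative on }S. \tag{4}$$

The next statement is a version of facial reduction [4, 13]. We include the proof because the cone generated by $f(S)$ need not be closed.

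**Proposition 2.1.** *For the moment problem (3),*

(a) *$b^\top y\le\int f_0\,d\nu$ for every admissible tuple and every feasible $\nu$;*

(b) *if the optimal value is finite, it equals $b^\top y$ for some admissible tuple;*

(c) *there is no feasible $\nu$ if and only if some tuple admissible for $f_0=0$ has $b^\top y>0$.*

*Proof.* (a) The first function in (4) is nonnegative and has integral zero, so it vanishes $\nu$-almost everywhere. The second is then nonnegative almost everywhere, and the argument repeats. In the end $f_0-f^\top y\ge0$ almost everywhere, and integration gives (a). The "if" part of (c) follows as well.

For the remaining assertions, start with $S_0=S$. Given $S_j$, let $M_j$ be the convex cone generated by $f(S_j)\cup\{0\}$, and let $V_j$ be the linear span of $M_j\cup\{b\}$. If some nonzero $y^{j+1}\in V_j$ is nonnegative on $M_j$ and satisfies $b^\top y^{j+1}=0$, put

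$$S_{j+1}=\{x\in S_j:f(x)^\top y^{j+1}=0\}.$$

Then $\dim V_{j+1}<\dim V_j$, so the construction stops at some $k\le m$. Put $y^j=0$ for $k<j\le m$. Now $(y^1,\dots,y^m,y)$ is admissible as soon as $f_0\ge f^\top y$ on $S_k$.

Suppose that $b$ is not an interior point of $M_k$ relative to $V_k$. Separation gives a nonzero $z\in V_k$ which is nonnegative on $M_k$ and has $b^\top z\le0$. Since the construction has stopped, $b^\top z<0$. So $y=-z$ yields a certificate as in (c), and (3) is infeasible.

Suppose instead that $b$ is such an interior point. Then (3) is feasible, which completes the proof of (c). For $\beta\in M_k$, let $\varphi(\beta)$ be the infimum of $\int f_0\,d\nu$ over the finitely supported measures on $S_k$ with $\int f\,d\nu=\beta$. This function is convex and positively homogeneous. If (3) has finite value $v$, then $v\le\varphi(b)<\infty$. Hence $\varphi$ is proper and has a subgradient $y$ at $b$ [19, Theorems 7.2 and 23.4]. Homogeneity gives $b^\top y=\varphi(b)$ and $\beta^\top y\le\varphi(\beta)$ on $M_k$. In particular,

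$$f(x)^\top y\le\varphi(f(x))\le f_0(x)\quad\text{for }x\in S_k.$$

So the tuple is admissible and $b^\top y\ge v$. Equality follows from (a). □

It remains to express (4) by one ordinary conic constraint, linearly in the functions involved. A fixed positive combination of these functions will not do, as that would lead back to the usual dual. We therefore let the weights vary and penalize their ratios.

## 3. Exact penalization and dual attainability

We need two facts about nonnegative quadratic functions on polytopes. They are known from Luo and Tseng [15] and Luo and Sturm [14], and have a short joint proof. Put $d(x,Z)=\min\{1,\operatorname{dist}(x,Z)\}$, with $d(x,\emptyset)=1$.

**Lemma 3.1.** *Let $P\subseteq\Delta$ be a polytope and suppose that $Y[x]\ge0$ on $P$. Then $Z=\{x\in P:Y[x]=0\}$ is a finite, possibly empty, union of polytopes, and there is $c>0$ with $Y[x]\ge c\,d(x,Z)^2$ on $P$.*

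*Proof.* For each nonempty face $F$ of $P$, choose a minimizer $p_F$ of $Y[\cdot]$ on $F$. First-order optimality gives

$$p_F^\top Yp\ge Y[p_F]\ge0\quad\text{for all }p\in F.$$

Every point of $F$ other than $p_F$ lies on a segment from $p_F$ to a proper face of $F$. By induction, every $x\in P$ is a convex combination $\sum_i\lambda_ip_{F_i}$ along a chain of at most $n$ faces. Thus

$$Y[x]=\sum_{i,j}\beta_{ij}\lambda_i\lambda_j,\qquad\beta_{ij}=p_{F_i}^\top Yp_{F_j}\ge0.$$

Let $\beta>0$ be a lower bound for the positive numbers among the finitely many $p_F^\top Yp_G$, and put $J=\{i:\beta\lambda_i^2>Y[x]\}$. For $i,j\in J$ we have $\beta_{ij}\lambda_i\lambda_j\le Y[x]<\beta\lambda_i\lambda_j$, so $\beta_{ij}=0$. Hence $\operatorname{conv}\{p_{F_i}:i\in J\}\subseteq Z$.

If $Y[x]=0$, this polytope contains $x$. Only finitely many such polytopes occur, which proves the first assertion. If $Y[x]<\beta/n^2$, then $J\ne\emptyset$, and moving the weights outside $J$ to an index in $J$ shows that $\operatorname{dist}(x,Z)\le\sqrt2\,n\sqrt{Y[x]/\beta}$. For all other $x$ we use $d\le1$. So $c=\beta/(2n^2)$ works. □

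For $x\in\mathbb R^n$, $s\in\mathbb R^k$ and $t\in\mathbb R^{k+1}$, define the penalty

$$\Phi_k(x,s,t)=\sum_{j=1}^k\Big[\big(t_{j+1}\,e^\top x-s_jt_j\big)^2+\big(s_jt_{j+1}\big)^2\Big]. \tag{5}$$

It is a *biquadratic form*: a quadratic form in $(x,s)$ for fixed $t$, and a quadratic form in $t$ for fixed $(x,s)$. We call a biquadratic form *copositive* if it is nonnegative whenever all its variables are nonnegative.

**Theorem 3.1.** *Let $Y_1,\dots,Y_{k+1}$ be symmetric $n\times n$ matrices. The sequence $(Y_1[x],\dots,Y_{k+1}[x])$ is lexicographically nonnegative on $\mathbb R^n_+$ if and only if there is $\mu\ge0$ such that*

$$\sum_{j=1}^{k+1}t_j^2\,Y_j[x]+\mu\,\Phi_k(x,s,t)\quad\text{is copositive.} \tag{6}$$

*Proof.* (⇐) Let $x\in\Delta$ satisfy $Y_i[x]=0$ for all $i<j$. We must show that $Y_j[x]\ge0$. Given $\varepsilon>0$, put $t_1=1$ and

$$s_i=\varepsilon^{2^{j-1-i}},\quad t_{i+1}=s_it_i\quad(i<j),\qquad s_i=t_{i+1}=0\quad(i\ge j).$$

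The first square in each term of (5) vanishes. For $i<j$ we have $t_j=t_{i+1}\varepsilon^{2^{j-1-i}-1}$, and so $s_it_{i+1}=\varepsilon t_j$. Hence (6) gives

$$t_j^2\big(Y_j[x]+\mu(j-1)\varepsilon^2\big)\ge0.$$

Divide by $t_j^2>0$ and let $\varepsilon\to0$.

(⇒) The case $x=0$ is trivial, so by homogeneity in $(x,s)$ we may assume $x\in\Delta$. Put

$$Z_0=\Delta,\qquad Z_j=\{x\in Z_{j-1}:Y_j[x]=0\},\qquad d_j(x)=d(x,Z_j).$$

By assumption $Y_j[\cdot]\ge0$ on $Z_{j-1}$. Lemma 3.1 and induction show that each $Z_j$ is a finite union of polytopes. They also give a constant $c>0$ with $Y_j[p]\ge c\,d_j(p)^2$ for all $j$ and all $p\in Z_{j-1}$. The function $Y_j[\cdot]-c\,d_j^2$ is therefore nonnegative on $Z_{j-1}$, and it is bounded and Lipschitz continuous on $\Delta$. So there is $\gamma>0$ with

$$Y_j[x]\ge c\,d_j(x)^2-\gamma\,d_{j-1}(x)\quad\text{for all }x\in\Delta,\ 1\le j\le k+1. \tag{7}$$

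Write $a_j=t_j^2$. Since $d_0=0$ on $\Delta$, summation of (7) yields

$$\sum_{j=1}^{k+1}a_jY_j[x]\ge\sum_{j=1}^k\big(c\,a_jd_j^2-\gamma\,a_{j+1}d_j\big). \tag{8}$$

The $j$-th term on the right vanishes if $a_j+a_{j+1}=0$. Otherwise we use $d_j^2\le d_j$ and complete the square:

$$\begin{aligned}c\,a_jd_j^2-\gamma\,a_{j+1}d_j&\ge c(a_j+a_{j+1})d_j^2-(c+\gamma)a_{j+1}d_j\\&\ge-\frac{(c+\gamma)^2}{4c}\cdot\frac{a_{j+1}^2}{a_j+a_{j+1}}.\end{aligned} \tag{9}$$

On the other hand, $t_{j+1}^2=t_{j+1}(t_{j+1}-s_jt_j)+t_j(s_jt_{j+1})$. The Cauchy–Schwarz inequality gives

$$\frac{a_{j+1}^2}{a_j+a_{j+1}}\le(t_{j+1}-s_jt_j)^2+(s_jt_{j+1})^2. \tag{10}$$

By (8)–(10), condition (6) holds with $\mu=(c+\gamma)^2/(4c)$. □

We can now state the new dual of (1). Its variables are $y,y^1,\dots,y^m\in\mathbb R^m$ and $\mu\ge0$:

$$\begin{aligned}\sup\quad&b^\top y\\ \text{subject to}\quad&b^\top y^j=0\quad(1\le j\le m),\\&\sum_{j=1}^mt_j^2\,A(y^j)[x]+t_{m+1}^2\big(C-A(y)\big)[x]+\mu\,\Phi_m(x,s,t)\ \text{ is copositive.}\end{aligned} \tag{11}$$

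This is a linear program over a closed convex cone, and its coefficients can be read off from the data. Setting all $y^j$ and $\mu$ to zero recovers (2).

**Theorem 3.2.** *For every completely positive program (1),*

(a) *weak duality holds between (1) and (11);*

(b) *if the optimal value of (1) is finite, then (11) has the same value and attains it;*

(c) *problem (1) is infeasible if and only if (11) with $C=0$ has a feasible point with $b^\top y>0$.*

*Proof.* By Theorem 3.1, a tuple $(y^1,\dots,y^m,y)$ is admissible if and only if it is feasible for (11) with some $\mu$. Now apply Proposition 2.1. □

In Example 2.1, take $y^1=0$, $y^2=[1,0]^\top$ and $y=[0,1]^\top$. On $\Delta$ we have $|u|,|w|\le1$, so

$$t_2^2u^2-2t_3^2uw\ge(t_2^2+t_3^2)u^2-3t_3^2|u|.$$

Completing the square and using (10), we see that $\mu=9/4$ makes this tuple feasible. Its value is the primal value $1$.

**Remark 3.1.** For the multi-standard quadratic problems of [20], one auxiliary level is enough. Their conic form is $\max\{Q\bullet X:HXH^\top=E,\ X\in\mathcal C\}$, where $H$ sums the coordinates in each of $p$ blocks and $E$ is the $p\times p$ all-ones matrix. If $v$ is the optimal value, the forms given by

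$$Y_1=H^\top(pI-E)H,\qquad Y_2=\frac v{p^2}H^\top EH-Q$$

are lexicographically nonnegative on the orthant. Indeed, $Y_1$ is positive semidefinite, and $Y_1[x]=0$ means that all block sums are equal. So Theorem 3.1 with $k=1$ gives an optimal dual solution for every $Q$.

## 4. Exact penalization over semialgebraic sets

The penalty (5) relies on quadratic growth. For the pair $(\xi^4,\xi)$ on $[-1,1]$, the choice $t=(1,\tau)$, $s=\tau$ would require $\xi^4+\tau^2\xi+\mu\tau^4\ge0$, which fails at $\xi=-\tau$ for small $\tau>0$. In general we must allow for growth of exponentially high order and for unbounded sets. Both can be handled within degree four.

We first put the data of (3) into the normal form

$$S=\{\xi\in\mathbb R^n:h_1(\xi)=\dots=h_r(\xi)=0\},\qquad\deg h_i\le2,\quad\deg f_i\le2. \tag{12}$$

Start from a quantifier-free description of the set, with negations moved to the individual sign conditions. Replace $g\ge0$, $g>0$ and $g\ne0$ by $g=z^2$, $gz^2=1$ and $gz=1$, each with a new variable $z$. Conjunctions of equations become sums of squares, and disjunctions become products. Finally, introduce a variable for the result of each arithmetic operation, including those that evaluate the $f_i$.

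The original set is then a coordinate projection of a set (12), and condition (4) is unchanged. The number of variables is linear in the original dimension plus the total length of the formulas. So it suffices to treat (12).

We use the following effective Łojasiewicz inequality.

**Lemma 4.1** (Basu and Mohammad-Nezhad [1, Theorem 1]). *Let $B\subset\mathbb R^p$ be compact, and let $F,G:B\to\mathbb R$ be continuous with $F^{-1}(0)\subseteq G^{-1}(0)$. Suppose that $B$ and the graphs of $F$ and $G$ are defined by quantifier-free formulas in polynomials of degree at most $d$, where $d\ge2$. Then $|G|^L\le\gamma|F|$ on $B$ for some $\gamma$ and some $L\le(8d)^{2(p+7)}$.*

Since $G$ is bounded, any larger exponent works too, with another constant. We apply the lemma with $p=n+1$ and $d=4$, and accordingly fix

$$\ell=10(n+8),\qquad L=2^\ell.$$

For a polynomial $q$ of degree at most two on $\mathbb R^n$, let $\hat q$ be the quadratic form in $x=(x_0,\dots,x_n)$ with $\hat q(1,\xi)=q(\xi)$. Given $k$, let $w$ collect the variables $x$, one slack variable $z$, and $\sigma_j,s_{j0},\dots,s_{j\ell},t_j$ for $1\le j\le k$. Thus $w\in\mathbb R^N$ with

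$$N=n+2+k(\ell+3).$$

Put $t_0=1$, and let $\Psi_k(w)$ be the sum of the squares of the polynomials

$$\hat h_i(x)\ \ (1\le i\le r),\qquad\|w\|^2-N,\qquad\sigma_jt_j\ \ (1\le j\le k), \tag{13}$$

$$s_{j0}-\sigma_jx_0,\qquad s_{ji}-s_{j,i-1}^2,\qquad t_j-t_{j-1}s_{j\ell}\qquad(1\le j\le k,\ 1\le i\le\ell). \tag{14}$$

This quartic depends only on $k$ and on the equations of $S$. The polynomials (14) all vanish exactly when $s_{ji}=(\sigma_jx_0)^{2^i}$ and each $t_j$ equals

$$\bar t_j=\prod_{i=1}^j(\sigma_ix_0)^L.$$

We also put $\bar t_0=1$.

**Theorem 4.1.** *Let $S$ be as in (12), and let $q_1,\dots,q_k$ have degree at most two. Then $(q_1,\dots,q_k)$ is lexicographically nonnegative on $S$ if and only if there is $\mu\ge0$ such that*

$$\sum_{j=1}^kt_j^2\,\hat q_j(x)+\mu\,\Psi_k(w)\ge0\quad\text{for all }w\in\mathbb R^N. \tag{15}$$

*Proof.* (⇐) Let $\xi\in S$ satisfy $q_i(\xi)=0$ for all $i<j$, and put $x=(1,\xi)/\|(1,\xi)\|$. Given $0<\varepsilon\le1$, set $\sigma_i=0$ for $i>j$ and define

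$$\sigma_i=\varepsilon\prod_{l=i+1}^j(\sigma_lx_0)^L\quad\text{successively for }i=j,j-1,\dots,1.$$

Choose $s$ and $t$ so that (14) vanishes. All coordinates chosen so far have modulus at most one, so $z$ can be chosen with $\|w\|^2=N$. We have $t_j>0$, while $t_i=0$ for $i>j$ and $\sigma_it_i=\varepsilon t_j$ for $i\le j$. Therefore (15) reads

$$t_j^2\big(x_0^2\,q_j(\xi)+\mu j\varepsilon^2\big)\ge0.$$

Dividing by $t_j^2$ and letting $\varepsilon\to0$ gives $q_j(\xi)\ge0$.

(⇒) Write $\Psi=\Psi_k$. If $\|w\|^2\ge2N$, then $\Psi\ge\|w\|^4/4$, and (15) holds for all large $\mu$. We may thus work on the ball $\|w\|^2\le2N$. The constants $\gamma_1,\gamma_2,\dots$ below do not depend on $w$. Put

$$\rho_j=\max\{0,-\hat q_j\},\qquad F_j=\sum_{i=1}^r\hat h_i^2+\sum_{i<j}|\hat q_i|.$$

If $F_j(x)=0$ and $x_0\ne0$, then $\xi=(x_1,\dots,x_n)/x_0$ lies in $S$ and $q_i(\xi)=0$ for $i<j$. By assumption $\rho_j(x)=0$. So $x_0\rho_j$ vanishes wherever $F_j$ does. The graphs of both functions are defined by polynomials of degree at most four, and Lemma 4.1 gives

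$$|x_0\rho_j|^L\le\gamma_1F_j. \tag{16}$$

We first replace $t_j$ by $\bar t_j$. Each polynomial in (14) has modulus at most $\sqrt\Psi$, and multiplication is Lipschitz continuous on bounded sets. Induction along (14) gives $|t_j-\bar t_j|\le\gamma_2\sqrt\Psi$. Consequently

$$|t_j^2-\bar t_j^2|\le\tfrac12\bar t_j^2+3\gamma_2^2\Psi,\qquad\sum_j(\sigma_j\bar t_j)^2\le\gamma_3\Psi. \tag{17}$$

Define

$$G=\sum_i\hat h_i^2+\sum_j\bar t_j^2|\hat q_j|.$$

We have $\hat q_j-\frac12|\hat q_j|=\frac12|\hat q_j|-2\rho_j$ and $\sum_i\hat h_i^2\le\Psi$. So the first inequality in (17) implies

$$\sum_jt_j^2\hat q_j\ge\tfrac12G-2\sum_j\bar t_j^2\rho_j-\gamma_4\Psi. \tag{18}$$

Next we bound the terms $\bar t_j^2\rho_j$. For $0\le i<j$, the number $\bar t_{j-1}$ is a bounded multiple of $\bar t_i$. Hence

$$\bar t_{j-1}^2F_j\le\gamma_5G. \tag{19}$$

Let $\kappa>0$. If $\rho_j\le\kappa\sigma_j^2$, then $\bar t_j^2\rho_j\le\kappa(\sigma_j\bar t_j)^2$. Otherwise $\sigma_j^2<\rho_j/\kappa$, and (16) and (19) give

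$$\bar t_j^2\rho_j=\bar t_{j-1}^2\,\sigma_j^{2L}x_0^{2L}\rho_j\le\kappa^{-L}\,\bar t_{j-1}^2\,|x_0\rho_j|^L\,|x_0|^L\rho_j\le\gamma_6\kappa^{-L}G,$$

where $\gamma_6$ does not depend on $\kappa$. Choose $\kappa$ with $4k\gamma_6\kappa^{-L}\le1$. Summing over $j$ and using (17), we obtain

$$2\sum_j\bar t_j^2\rho_j\le\tfrac12G+2\kappa\gamma_3\Psi.$$

Together with (18), this proves (15) on the ball for every $\mu\ge\gamma_4+2\kappa\gamma_3$. □

The resulting dual of (3) again has the variables $y,y^1,\dots,y^m\in\mathbb R^m$ and $\mu\ge0$:

$$\begin{aligned}\sup\quad&b^\top y\\ \text{subject to}\quad&b^\top y^j=0\quad(1\le j\le m),\\&\sum_{j=1}^mt_j^2\,\hat f^\top y^j+t_{m+1}^2\big(\hat f_0-\hat f^\top y\big)+\mu\,\Psi_{m+1}\ge0\ \text{ on }\mathbb R^N.\end{aligned} \tag{20}$$

It is a linear program over the cone of nonnegative quartics in $N=n+2+(m+1)(10n+83)$ variables.

**Theorem 4.2.** *For every moment problem (3), written in the form (12),*

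(a) *weak duality holds between (3) and (20);*

(b) *if the optimal value of (3) is finite, then (20) has the same value and attains it;*

(c) *problem (3) is infeasible if and only if (20) with $f_0=0$ has a feasible point with $b^\top y>0$.*

*Proof.* By Theorem 4.1, the admissible tuples are exactly those which are feasible for (20) with some $\mu$. Now apply Proposition 2.1. □

**Remark 4.1.** For $k=1$, Theorem 4.1 is an exact penalization theorem for polynomial optimization. Whenever the infimum is finite,

$$\inf_Sf_0=\max\big\{\lambda:\ t_1^2(\hat f_0-\lambda x_0^2)+\mu\Psi_1\ge0\text{ on }\mathbb R^N\text{ for some }\mu\ge0\big\}.$$

The penalization theorem of [20] assumes a polytope, a quadratic objective and an ascent condition, and Remark 3.1 there shows that none of these can simply be dropped. With the auxiliary variables above, a polynomial penalty is exact without any of them.

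**Remark 4.2.** Degree four is the least possible in Theorem 4.2, in the following sense. A globally nonnegative polynomial of degree at most three is quadratic, so a dual using only such constraints is a semidefinite program. Suppose that a dual of this kind always attained $\min\{C[x]:x\in\Delta\}$, with objective and constraints jointly affine in $C$ and the dual variables. Then $\mathcal C^*$ would be a projection of a spectrahedron. This is false for $n\ge5$, by Bodirsky, Kummer and Thom [3].

The quartic in (20) can be replaced by a biquadratic form at the cost of one more penalty parameter. Put $W(u,v)=\|u\|^2\|v\|^2-(u^\top v)^2$. For a multilinear map $T$, let $\|T\|$ be the largest norm of its values on unit vectors.

**Lemma 4.2.** *Let $p$ be a quartic form with symmetric $4$-linear form $T$, and put*

$$B_\theta(u,v)=T(u,u,v,v)+\theta\,W(u,v).$$

*If $B_\theta$ is nonnegative for some $\theta$, then so is $p$. Conversely, let $\theta\ge\|T\|$. If $p$ is nonnegative, then so is $B_\theta$. If $p$ is positive definite, then $B_\theta(u,v)>0$ for all $u,v\ne0$.*

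*Proof.* The first assertion follows from $B_\theta(u,u)=p(u)$. For the others we may assume that $u,v$ are unit vectors with $u^\top v\ge0$. Put $c=(u+v)/2$ and $\delta=(u-v)/2$. Then $0<\|c\|\le1$ and $2\|\delta\|^2=1-u^\top v\le W(u,v)$. Hence

$$T(u,u,v,v)=p(c)-2T(c,c,\delta,\delta)+p(\delta)\ge p(c)-\|T\|\,W(u,v).\qquad\square$$

The nonnegative biquadratic forms are dual to the *real separable* matrices, the sums of matrices $uu^\top\otimes vv^\top$. Linear programs over separable matrices are moment problems. After homogenizing (20), we see that they have exact duals of polynomial size over nonnegative biquadratic forms. So this pair of cone families, like the semidefinite cones, contains its own exact duals.

## 5. Conic programs over semialgebraic cones

We finally show that the same pair of cone families represents every proper semialgebraic cone together with its dual. Here *proper* means closed, convex, pointed and with nonempty interior. The proof uses resolution of singularities and gives no size bound.

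**Lemma 5.1.** *Every nonempty compact semialgebraic set $X$ is the image, under a linear map $\pi$, of a compact set $V=\{\xi\in\mathbb R^n:h(\xi)=0\}$, where $h$ is a polynomial map of degree at most two such that*

(a) *on every bounded set, $\operatorname{dist}(\xi,V)\le\gamma\|h(\xi)\|$ for some $\gamma$;*

(b) *the Moore–Penrose inverse of the Jacobian $Dh$ is bounded on $V$.*

*Proof.* By [2, Theorem 2.7.2], $X$ is a finite union of sets $\{g_1\ge0,\dots,g_p\ge0\}$. Each of these is a projection of the compact algebraic set $\{g_i=z_i^2,\ 1\le i\le p\}$.

We use Hironaka's theorem [10] in the following form. For every compact irreducible real algebraic set there is a regular map into it, defined on a compact nonsingular real algebraic set, whose image contains all nonsingular points. The singular points form an algebraic set of smaller dimension. By induction, $X$ is a finite union of images of compact nonsingular real algebraic sets under regular maps.

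Replace these sets by the graphs of the maps, and place the graphs in disjoint parallel hyperplanes. Their union $V$ is mapped onto $X$ by a coordinate projection. It is a disjoint union of compact manifolds, and generators $h$ of its vanishing ideal satisfy

$$\ker Dh(\xi)=T_\xi V\quad\text{for all }\xi\in V.$$

Introducing coordinates for the monomials, one product at a time, makes $h$ quadratic and preserves this property.

It follows that $Dh$ has locally constant rank on $V$, which gives (b). Also, $Dh$ is uniformly injective on the normal spaces of $V$. Taylor's formula at a nearest point of $V$ gives (a) near $V$, and compactness gives it on the rest of a bounded set. □

**Theorem 5.1.** *For every proper semialgebraic cone $K\subset\mathbb R^d$ there are $N$ and a biquadratic map $\beta:\mathbb R^N\times\mathbb R^N\to\mathbb R^d$ whose image is $K$ and which satisfies $\beta(u,v)\ne0$ for all $u,v\ne0$. In particular, $K$ is a linear image of a cone of real separable matrices, and*

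$$K^*=\{a\in\mathbb R^d:\ \text{the biquadratic form }a^\top\beta\text{ is nonnegative}\}.$$

*Proof.* Choose $a_0\in\operatorname{int}K^*$ and apply Lemma 5.1 to the compact base $X=\{x\in K:a_0^\top x=1\}$. As in Fletcher's penalty function [7], we cancel the first-order effect of infeasibility by a multiplier term. To keep the degree low, we treat the multipliers as variables.

Let $\omega=(\xi,\Lambda,M,z)$, where $\Lambda,M$ are matrices and $z$ is a scalar. Let $\Theta(\omega)$ be the sum of the squares of all entries of

$$h(\xi),\qquad M-\Lambda\,Dh(\xi),\qquad Dh(\xi)\,M-Dh(\xi),\qquad\|\omega\|^2-R.$$

Since $Dh$ is affine, $\Theta$ is a quartic. By Lemma 5.1(b), we can choose $R>0$ so large that every $\xi\in V$ extends to a zero of $\Theta$, with $\Lambda$ the Moore–Penrose inverse of $Dh(\xi)$. The map $\psi(\omega)=\pi\big(\xi-\Lambda h(\xi)\big)$ has degree at most three. We claim that, for some $\gamma>0$,

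$$\operatorname{dist}(\psi(\omega),X)\le\gamma\,\Theta(\omega)\quad\text{for all }\omega. \tag{21}$$

For $\|\omega\|^2\ge2R$, this follows from $\Theta\ge\|\omega\|^4/4$. On the ball $\|\omega\|^2\le2R$, let $\xi^\circ\in V$ be nearest to $\xi$ and write $J=Dh(\xi)$. Lemma 5.1(a) and the definition of $\Theta$ give

$$\xi-\xi^\circ=O(\sqrt\Theta),\qquad J-J\Lambda J=O(\sqrt\Theta),\qquad h(\xi)=J(\xi-\xi^\circ)+O(\Theta).$$

Therefore

$$\begin{aligned}h\big(\xi-\Lambda h(\xi)\big)&=(I-J\Lambda)h(\xi)+O(\Theta)\\&=(J-J\Lambda J)(\xi-\xi^\circ)+O(\Theta)=O(\Theta).\end{aligned}$$

A second application of Lemma 5.1(a) proves (21).

Choose a point $x^*$ such that the closed unit ball around $x^*$ lies in $K$, and put

$$\varphi=\psi+(\gamma+1)\,\Theta\,x^*.$$

By (21), $\varphi(\omega)\in X+K+\Theta(\omega)x^*\subseteq K$ for all $\omega$. It follows that

$$a_0^\top\varphi(\omega)\ge1+\Theta(\omega)\,a_0^\top x^*\ge c\,(1+\|\omega\|^4)$$

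for some $c>0$. On the zero set of $\Theta$, the map $\varphi$ takes all values in $X$. Hence its quartic homogenization $\hat\varphi$ has values in $K$, its image contains $X$, and $a_0^\top\hat\varphi$ is positive definite.

Let $T$ be the symmetric $4$-linear map of $\hat\varphi$, and define

$$\beta(u,v)=T(u,u,v,v)+\|T\|\,W(u,v)\,x^*.$$

Every $a\in K^*$ satisfies $a^\top x^*\ge\|a\|$. Lemma 4.2, applied to $a^\top\hat\varphi$, therefore shows that $a^\top\beta$ is nonnegative. So $\beta$ has values in $K$. The same lemma gives $a_0^\top\beta(u,v)>0$ for $u,v\ne0$. Finally, $\beta(\lambda u,u)=\lambda^2\hat\varphi(u)$, so the image of $\beta$ is all of $K$. □

**Corollary 5.1.** *For every convex semialgebraic set $D\subseteq\mathbb R^d$ there are biquadratic forms $B_0,\dots,B_{d+1}$ such that*

$$D=\Big\{y:\ B_0+\sum_{i=1}^dy_iB_i+\tau B_{d+1}\text{ is nonnegative for some }\tau\in\mathbb R\Big\}.$$

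*If $D$ is closed, one can take $B_{d+1}=0$.*

*Proof.* We may assume $D\ne\emptyset$. If $D$ is closed, it is an affine section of the closed convex cone generated by $\{1\}\times D$. Within its linear span and modulo its lineality space, this cone is trivial or proper. In the latter case, Theorem 5.1 applied to its dual represents it as required. Each linear equation $l=0$ of the span is imposed by adding $l\cdot(u_1^2v_1^2-u_2^2v_2^2)$ with new variables $u_1,u_2,v_1,v_2$.

In general, write $D=\pi(S)$ with $S$ as in (12) and $\pi$ a coordinate projection. The set

$$D'=\operatorname{cl}\operatorname{conv}\{(\pi\xi,\|\xi\|^2):\xi\in S\}$$

is closed, convex and semialgebraic. It suffices to show that $(y,\tau)\in D'$ implies $y\in D$. By Carathéodory's theorem, $y$ is a limit of convex combinations $\sum_{i=1}^{d+2}\lambda_i\pi\xi_i$ with $\xi_i\in S$ and $\sum_i\lambda_i\|\xi_i\|^2$ bounded. Pass to a subsequence along which all $\lambda_i$ converge. If $\lambda_i\to0$, then $\lambda_i\|\xi_i\|=O(\sqrt{\lambda_i})\to0$. Otherwise $\xi_i$ stays bounded and converges, along a further subsequence, to a point of $S$. Hence $y$ is a convex combination of points of $D$. □
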